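# QUASI-POTENTIAL THEORY FOR RANDOM RESHUFFLING: AN EYRING–KRAMERS LAW FOR SGD'S ESCAPE FROM LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a factor $1+o(1)$, the mean time that stochastic gradient descent (SGD) with random reshuffling needs to leave a ball around a quadratic minimum. Ibayashi & Imaizumi (2021) studied this escape problem after replacing the gradient noise by independent Gaussian variables. We keep the data set, the discrete updates and the dependence between the batches of an epoch. For bounded additive noise, we prove an Eyring–Kramers formula and an exponential limit law in every dimension and for every batch size, with no uniqueness or nondegeneracy assumption on the escape route. The quasi-potential comes from entropic optimal transport, and the prefactor contains a determinant that is absent for independent samples. For small balls both have closed forms. They show that reshuffled SGD leaves sharper minima exponentially faster even at equal radius.

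## 1 INTRODUCTION

The preference of SGD for flat minima is often explained by the speed at which it leaves sharp ones (Jastrzębski et al., 2017; Xie et al., 2020). These explanations treat successive batches as independent. Most implementations instead shuffle the data and use each example once per epoch, so the noise of an epoch sums to zero. This leads to our question:

*How long does SGD stay near a minimum when its batches come from reshuffling?*

Our starting point is the main theorem of Ibayashi & Imaizumi (2021). They take a quadratic loss with Hessian $H$, a ball of radius $r$, learning rate $\eta$, batch size $B$, and Gaussian noise with covariance $C$. They state the mean exit times $\exp[2\frac B\eta r^2\lambda_{\min}^{1/2}]$ for $C=H$ and $\exp[2\frac B\eta r^2\lambda_{\min}]$ for $C=I$.

Their large deviation method determines only the leading order of the logarithm. Their action also contains $C^{-1/2}$ where that of Freidlin & Wentzell (2012) has $C^{-1}$. With the standard action, the two quasi-potentials are $\|\theta\|^2$ and $\theta^\top H\theta$. The coefficients of $B/\eta$ in their model are therefore $r^2$ and $r^2\lambda_{\min}$.

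This paper contributes the following.

- We find the mean exit time of reshuffled SGD with relative error $o(1)$, and show that the normalized exit time is asymptotically exponential (Theorem 1). One formula covers small learning rates, large batches and all regimes between them.
- For small $r$ we evaluate the exponent and the prefactor (Theorems 2 and 3). When $C=H$, the exponent is governed by $\lambda_{\max}$ and decreases with it.
- We prove the local limit theorem for exponentially tilted random permutations on which these results rest.

### 1.1 COMPARISON WITH EXISTING STUDIES ON ESCAPE PROBLEM

| Study | Precision | Discrete, non-Gaussian | Reshuffling |
|---|---|---|---|
| Ibayashi & Imaizumi (2021) | logarithmic | | |
| Azizian et al. (2025) | logarithmic | ✓ | |
| Le Peutrec et al. (2025) | $1+o(1)$ | | |
| Li (2026) | finite-window brackets | ✓ | ✓ |
| **Theorem 1** | $1+o(1)$, with limit law | ✓ | ✓ |

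Table 1: Results on exit times. The second, third and fourth studies allow more general losses or drifts. We keep the quadratic loss of the first.

The exponential order under reshuffling is what the large deviation principle for permutations (Trashorras, 2008) suggests. Our contribution is the sharp asymptotics. The methods that give prefactors for diffusions do not apply directly, because the state of reshuffled SGD includes the set of unused examples.

**Notations**: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ is the trace norm, and $J$ is the all-ones matrix. Brackets $\langle\cdot\rangle$ denote the average over all indices in $\{1,\dots,N\}$ that appear inside them. For $a\in(\mathbb R^d)^N$, put $|a|=\max_i\|a_i\|$ and $\operatorname{Var}(a)=\frac12\langle\|a_i-a_{i'}\|^2\rangle$. The constants $c>0$, and those in $\lesssim$ and $O(\cdot)$, do not depend on $N$, $B$, $\eta$ or the step index.

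## 2 SETTING AND PROBLEM

### 2.1 STOCHASTIC GRADIENT DESCENT WITH RESHUFFLING

Let $L(\theta)=\frac1N\sum_l\ell(\theta,x_l)$ with $N=KB$. Epoch $j$ consists of the steps $jK+1,\dots,(j+1)K$. It draws an independent uniform permutation $\sigma_j$ and uses example $\sigma_j(i)$ at step $jK+\lceil i/B\rceil$. If $\mathcal B_k$ is the batch of step $k$, then
$$\theta_k=\theta_{k-1}-\varepsilon\sum_{l\in\mathcal B_k}\nabla\ell(\theta_{k-1},x_l),\qquad \varepsilon:=\eta/B .$$
An epoch lasts for time $T:=K\eta=\varepsilon N$.

### 2.2 ESCAPE PROBLEM AND MEAN EXIT TIME

Place the minimum at $0$. Fix $D=\{\|\theta\|<r\}\subset\mathbb R^d$ and $\theta_0\in D$.

**Definition 1** (Mean exit time). *Let $\nu:=\min\{k\eta:\theta_k\notin D\}$. The mean exit time is $\mathbb E[\nu]$.*

### 2.3 BASIC ASSUMPTIONS FOR THE ESCAPE PROBLEM

We consider any sequence of problems with $N\to\infty$ that satisfies the following for a fixed $b\ge1$.

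**Assumption 1** (Quadratic loss). *On $D$, $L(\theta)=\frac12\theta^\top H\theta$ for a fixed positive definite $H$.*

**Assumption 2** (Additive noise). *The vectors $\xi_l:=\nabla L(\theta)-\nabla\ell(\theta,x_l)$ do not depend on $\theta\in D$. They satisfy $\|\xi_l\|\le b$ and $C:=\langle\xi_l\xi_l^\top\rangle\succeq I/b$.*

**Assumption 3** (Hyperparameters). *$K\ge2$, $\eta\lambda_{\max}(H)\le\frac12$, and $1/b\le T\le b$.*

Assumption 2 is the counterpart of the constant covariance in the Gaussian model. It imposes no relation between $C$ and $H$. Under Assumption 3, $N\to\infty$ is equivalent to $\eta/B\to0$.

Put $Q=I-\eta H$. Until the exit, $\theta_k=Q\theta_{k-1}+\varepsilon\sum_{l\in\mathcal B_k}\xi_l$, and we use this recursion on all of $\mathbb R^d$. Started in the infinite past, it gives a uniformly bounded process whose law is $K$-periodic:
$$\tilde\theta_k=\varepsilon\sum_{j}\sum_{i=1}^N M^k_{j,i}\,\xi_{\sigma_j(i)} .$$
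Here $M^k_{j,i}=Q^{k-s}$ if $s:=jK+\lceil i/B\rceil\le k$, and $M^k_{j,i}=0$ otherwise. We write $M^k_j\omega=(M^k_{j,i}\omega)_{i\le N}$. By periodicity we usually take $1\le k\le K$, so that only the epochs $j\le0$ contribute.

Diagonalizing $H$ shows that, for $0\le s<s'\le2K$,
$$\|Q^s\omega\|\ge c\|\omega\|,\qquad\|Q^s\omega-Q^{s'}\omega\|\ge c\,\frac{s'-s}K\|\omega\|. \tag{1}$$
Together with $\|Q^K\|\le e^{-T\lambda_{\min}}$, this gives for every $j\le-1$
$$\operatorname{Var}(M^k_j\omega)\ge c|M^k_j\omega|^2,\qquad e^{-|j|/c}\|\omega\|\le|M^k_j\omega|\lesssim e^{-c|j|}\|\omega\|. \tag{2}$$

## 3 QUASI-POTENTIAL THEORY

Reshuffling cannot use an example more often than the others. It can only place the example earlier or later in the epoch. We describe such a bias by a matrix.

**Definition 2** (Plan and steepness). *A plan is a nonnegative $N\times N$ matrix $A$ whose rows and columns all have average one. Its steepness is $T\langle A_{il}\log A_{il}\rangle$.*

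One should read $A_{il}/N$ as the probability that position $i$ receives example $l$. For weights $a\in(\mathbb R^d)^N$, let
$$\mathcal E(a):=\max_{A\text{ a plan}}\big\langle A_{il}(a_i\cdot\xi_l-\log A_{il})\big\rangle .$$
By Sinkhorn (1964), there is a unique plan of the form $A_{il}=\exp(a_i\cdot\xi_l+f_i+g_l)$. Call it $A(a)$. It is the maximizer by Jensen's inequality, and $\mathcal E(a)=-\langle f_i\rangle-\langle g_l\rangle$. The three lemmas of this section are proved in Appendix B.

**Lemma 1.** *Uniformly for bounded $|a|$, with $A=A(a)$:*

*(a) One can choose $f_i,g_l=O(|a|)$, and $\|A-J\|_1\lesssim N|a|$.*

*(b) $\mathcal E$ is smooth, with directional derivatives $\mathcal E'(a)[h]=\langle A_{il}\,h_i\cdot\xi_l\rangle$ and $\mathcal E''(a)[h]=\langle A_{il}w_{il}^2\rangle$. Here $w_{il}=h_i\cdot\xi_l+f_i'+g_l'$, with $f'_i,g'_l=O(|h|)$, and $(A_{il}w_{il})$ has zero row and column sums. Moreover,*
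$$c\operatorname{Var}(h)\le\mathcal E''(a)[h]\le b^2\langle\|h_i\|^2\rangle. \tag{3}$$

Let $\mathrm P^a$ be the law on permutations proportional to $\exp\sum_ia_i\cdot\xi_{\sigma(i)}$. Put
$$W(h):=\sum_ih_i\cdot\xi_{\sigma(i)}-N\mathcal E'(a)[h],\qquad\Delta(A):=\det\!\Big(I-\frac{(A-J)^\top(A-J)}{N^2}\Big)^{-1/2}.$$

**Lemma 2** (Tilted permutations). *Uniformly for bounded $|a|$ and $|h|$, with $A=A(a)$:*

*(a) For a uniform permutation, $\mathbb E\exp\sum_ia_i\cdot\xi_{\sigma(i)}=e^{N\mathcal E(a)}\operatorname{per}A/N!$. We have $\operatorname{per}A/N!=\Delta(A)+o(1)$, and both $\operatorname{per}A/N!$ and $\Delta(A)$ lie in $[1,e^{O(|a|)}]$.*

*(b) $\log\mathbb E^ae^{W(h)}\lesssim|a+h|+\sum_i\|h_i\|^2$.*

*(c) If $|h|\le1/(4b)$, then $|\mathbb E^ae^{\mathrm iW(h)}|\lesssim e^{-cN\operatorname{Var}(h)}$.*

*(d) Let $\mathcal I$ be a set of at most $N^{1/3}$ positions. Under $\mathrm P^a$, the law of $\sigma|_{\mathcal I}$ is within $o(1)$ in total variation of independent draws with probabilities $A_{il}/N$. Uniformly in the value of $\sigma|_{\mathcal I}$,*
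$$\mathbb E^a\big[e^{W(h)/\sqrt N}\,\big|\,\sigma|_{\mathcal I}\big]=e^{\mathcal E''(a)[h]/2}+o(1).$$

**Definition 3** (Quasi-potential). *The quasi-potential at step $k$ is*
$$V_k(y):=\sup_{p\in\mathbb R^d}\{p\cdot y-\Lambda_k(p)\},\qquad\Lambda_k(p):=T\sum_j\mathcal E(M^k_jp).$$

When $y=\nabla\Lambda_k(p)$, the value $V_k(y)$ is the least total steepness of plans, one per epoch, that move the mean of $\tilde\theta_k$ to $y$. The optimal plans are $A^j:=A(M^k_jp)$.

**Lemma 3.** *Fix $\bar v<\infty$.*

*(a) $V_k(0)=0$, $V_k(y)\ge c\|y\|^2$, and $V_k(\alpha y)\ge\alpha V_k(y)$ for $\alpha\ge1$.*

*(b) If $V_k(y)\le\bar v$, then $y=\nabla\Lambda_k(p)$ for a unique $p=:p_k(y)$. This vector, the matrix $\Sigma_k(y):=\nabla^2\Lambda_k(p)$ and its inverse are $O(1)$. On a ball of radius $c$ around $y$, the function $V_k$ is $C^2$ with bounded derivatives $\nabla V_k=p_k$ and $\nabla^2V_k=\Sigma_k^{-1}$.*

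*(c) For $0<v\le\bar v$, $\mathrm P(V_k(\tilde\theta_k)>v)\lesssim\varepsilon^{-d}e^{-v/\varepsilon}$.*

## 4 MEAN EXIT TIME ANALYSIS FOR SGD

### 4.1 ASSUMPTIONS

Let $V_{\min}:=\min_k\min_{y\in\partial D}V_k(y)$.

**Assumption 4** (Finite barrier). *$V_{\min}$ stays bounded as $N\to\infty$.*

By (2) and (3), this holds for all $r$ below a positive constant. Some such condition is necessary, since the iterates started at $0$ never leave a sufficiently large ball.

### 4.2 MAIN RESULTS

The prefactor involves two more quantities. Let $y\in\partial D$ have $V_k(y)<\infty$, and put $p=p_k(y)$, $\hat y=y/r$ and $A^j=A(M_j^kp)$. The first quantity accounts for the dependence within epochs:
$$\Delta_k(y):=\prod_{j\le0}\Delta(A^j).$$

The second accounts for the overshoot and for repeated crossings. Let $\xi^{(1)},\xi^{(2)},\dots$ be independent. The vector $\xi^{(u)}$ is $\xi_l$ with $l$ drawn with probabilities $A^j_{il}/N$, where $(j,i)$ is the $u$-th position counted backwards from the end of step $k$. With $R:=\lfloor N^{1/3}/B\rfloor$, put
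$$Y_m:=\sum_{u=1}^{mB}\hat y\cdot(\xi^{(u)}-Hy),\qquad\kappa_k(y):=\mathbb E\Big(1-\exp\big[-\|p\|\min_{1\le m\le R}Y_m\big]\Big)_+ .$$
If $R=0$, then $\kappa_k(y)=1$. Let $S$ be surface measure on $\partial D$, which is counting measure if $d=1$.

**Theorem 1** (Eyring–Kramers law for reshuffled SGD). *Under Assumptions 1–4,*
$$\mathbb E[\nu]=(1+o(1))\,\frac Tq,$$
*where*
$$q:=\frac{\varepsilon}{(2\pi\varepsilon)^{d/2}}\sum_{k=1}^K\int_{\partial D\cap\{V_k\le V_{\min}+1\}}\frac{\Delta_k(y)\,\kappa_k(y)}{\|p_k(y)\|\sqrt{\det\Sigma_k(y)}}\exp\Big[-\frac B\eta V_k(y)\Big]\,dS(y). \tag{4}$$
*Moreover, $\nu/\mathbb E[\nu]$ converges in law to the exponential distribution with mean one.*

Every term of (4) is defined from the given data set. This matters, because a change of order $1/N$ in $V_k$ already changes the prefactor.

For the closed forms, fix $B$ and $T$, and suppose that $C$ converges to a matrix $C_\infty$ that commutes with $H$. Let $e_i$ be a common orthonormal eigenbasis, with eigenvalues $\lambda_i$ for $H$ and $\gamma_i$ for $C_\infty$. Define
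$$\psi(\beta):=1-\frac{1-e^{-\beta}}\beta,\qquad v_i(t):=\frac{\gamma_i}{2\lambda_i}-\frac{\gamma_i}{T\lambda_i^2}\Big[(1-e^{-\lambda_it})^2+e^{-2\lambda_it}\tanh\frac{\lambda_iT}2\Big].$$
The index $1$ will denote the direction of escape. With $\beta=\lambda_1T$ and $t_*=\lambda_1^{-1}\log\frac2{1+e^{-\beta}}$, put
$$\mathcal K:=T\sqrt{\frac{\psi(\beta)(1+e^{-\beta})}\beta}\ \prod_{i\ge2}\sqrt{1-\frac{v_i(t_*)}{v_1(t_*)}},\qquad V_\pm:=\min_k\min_{y\in\partial D,\ \pm y\cdot e_1\ge0}V_k(y).$$

**Theorem 2** (Sharpness effect). *Suppose Assumptions 1–3 hold with $B$ and $T$ fixed. Suppose also that either $C_\infty=H$ and $\lambda_1=\lambda_{\max}$ is simple, or $C_\infty=I$ and $\lambda_1=\lambda_{\min}$ is simple. For every sufficiently small $r$ and all sufficiently large $N$,*
$$\mathbb E[\nu]=\frac{(1+O(r))\,\mathcal K}{\exp[-\frac B\eta V_+]+\exp[-\frac B\eta V_-]}, \tag{5}$$
*where, in the two cases respectively,*
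$$V_\pm=(1+O(r))\frac{r^2}{\psi(\lambda_{\max}T)}\qquad\text{and}\qquad V_\pm=(1+O(r))\frac{r^2\lambda_{\min}}{\psi(\lambda_{\min}T)} .$$
*The constants in $O(r)$ do not depend on $r$.*

Theorem 2 is proved in Section 5. The function $\psi$ increases from $0$ to $1$, so the leading terms tend to $r^2$ and $r^2\lambda_{\min}$ as $T\to\infty$. These are the exponents of the independent Gaussian model. For $C=H$ that model has no sharpness effect on the exponent at fixed radius. Reshuffling creates one: when $\lambda_{\max}T$ is small, the leading term is close to $2r^2/(\lambda_{\max}T)$.

**Remark.** For sampling with replacement, drop the column constraints in Definition 2, so that $g=0$ and the tilted law is a product. Inequality (3) remains true. In Lemma 2, part (a) becomes an identity with factor one, (b) is Hoeffding's lemma, and (c) and (d) follow by expanding each factor to second order. The rest of the proof is unchanged, so Theorem 1 holds for that sampler with $\Delta_k=1$.

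### 4.3 PROOF FOR THEOREM 1

Let $r'=r+o(\varepsilon)$ be any deterministic sequence. Define
$$X_k:=\{\|\tilde\theta_k\|\ge r'\},\qquad F_k:=X_k\setminus\bigcup_{m=1}^RX_{k-m},\qquad\Gamma:=\varepsilon^{1-d/2}\sum_{k=1}^K\int_{\partial D}e^{-V_k/\varepsilon}\,dS .$$
By Lemma 3, $V_{\min}\ge c$, and $V_k\le V_{\min}+O(\varepsilon)$ within distance $\varepsilon$ of a minimizer. Hence
$$\varepsilon^{d/2}e^{-V_{\min}/\varepsilon}\lesssim\Gamma\lesssim e^{-cN},\qquad q\lesssim\Gamma. \tag{6}$$
We use two lemmas, proved in Appendix C.

**Lemma 4** (Local limit theorem). *(a) Under any product $\bigotimes_j\mathrm P^{a^j}$ with bounded weights, $\tilde\theta_k$ lies in a given ball of radius $\varepsilon$ with probability $O(\varepsilon^{d/2})$.*

*(b) Take any sequence $(k,y)$ with $V_k(y)$ bounded, and put $p=p_k(y)$ and $Z=(\tilde\theta_k-y)/\varepsilon$. Let $\mu$ be the law of $Z$ under $\mathrm P_p:=\bigotimes_j\mathrm P^{M^k_jp}$, conditioned on any values of the last $RB$ examples used up to step $k$. Then $(2\pi/\varepsilon)^{d/2}\sqrt{\det\Sigma_k(y)}\,\mu$ converges vaguely to Lebesgue measure.*

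**Lemma 5** (Two exits). *For all $m\ge1$, $\ \sum_{k=1}^K\mathrm P(X_k\cap X_{k-m})\lesssim e^{-c\min(mB,N)}\,\Gamma$.*

**Step 1: one epoch.** We show that
$$\sum_{k=1}^K\mathrm P(F_k)=q+o(\Gamma),\qquad\Gamma\lesssim\sum_{k=1}^K\mathrm P(X_k)\lesssim\Gamma. \tag{7}$$
For $y\in\partial D$, let $\mathcal C_y=\{\theta\ne0:\|r\theta/\|\theta\|-y\|\le\varepsilon\}$. The cap $\mathcal C_y\cap\partial D$ has measure $s_\varepsilon\sim\omega_{d-1}\varepsilon^{d-1}$, where $\omega_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$. By Fubini's theorem,
$$\mathrm P(F_k)=s_\varepsilon^{-1}\int_{\partial D}\mathrm P(F_k,\ \tilde\theta_k\in\mathcal C_y)\,dS(y). \tag{8}$$

Call $(k,y)$ good if $V_k(y)\le V_{\min}+\sqrt\varepsilon$. If it is not good, Lemma 3(a,b) shows that $V_k(\theta)>V_{\min}+\sqrt\varepsilon/2$ for all $\theta\in\mathcal C_y$ with $\|\theta\|\ge r'$. By Lemma 3(c) and (6), these pairs contribute $o(\Gamma)$ to the sum of (8) over $k$. They also contribute $o(\Gamma)$ to $q$ and to $\Gamma$.

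Now let $(k,y)$ be good and $p=p_k(y)$. On the sphere, $V_k\ge V_{\min}$, and its second derivatives are bounded near $y$. The tangential part of $p$ is therefore $O(\varepsilon^{1/4})$. By convexity, $p\cdot y\ge V_k(y)\ge c$. Thus $p=\|p\|\hat y+o(1)$ and $\|p\|\ge c$.

We change measure to $\mathrm P_p$. The infinite products converge uniformly by (2) and Lemma 2(a), so
$$\mathrm P(F_k,\ \tilde\theta_k\in\mathcal C_y)=(\Delta_k(y)+o(1))\,e^{-V_k(y)/\varepsilon}\;\mathbb E_p\big[e^{-p\cdot Z};\,F_k,\ \tilde\theta_k\in\mathcal C_y\big]. \tag{9}$$
On this event, $Z$ is within $O(1)$ of the ray $\{z\hat y:z\ge0\}$. By Lemma 4(a), the part $\|Z\|>t$ contributes $O(\varepsilon^{d/2}e^{-ct})$ to the expectation.

For $\|Z\|\le t$ and $0\le m\le R$, we have $\tilde\theta_{k-m}=y+O(\varepsilon N^{1/3})$. The recursion and a Taylor expansion of the norm give
$$\big(\|\tilde\theta_{k-m}\|-r'\big)/\varepsilon=\hat y\cdot Z-Y_m+O(\varepsilon N^{2/3})+o(1).$$
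Here $Y_0=0$, and $Y_m$ is formed from the examples actually used. Both errors tend to zero. Condition on the last $RB$ examples, and put $\underline Y=\min_{1\le m\le R}Y_m$. Up to an $o(1)$ displacement of its boundary, the event in (9) then says that
$$Z\in\{z\hat y+w:\ 0\le z<\underline Y,\ w\perp\hat y,\ \|w\|\le1\}.$$

Apply Lemma 4(b), let $t\to\infty$, and average over the conditioning by Lemma 2(d). The expectation in (9) equals
$$\frac{(\varepsilon/2\pi)^{d/2}}{\sqrt{\det\Sigma_k(y)}}\Big(\omega_{d-1}\frac{\kappa_k(y)}{\|p\|}+o(1)\Big).$$
The error is uniform. Indeed, any sequence has a subsequence along which $\hat y$, $p$ and $\underline Y\in[-\infty,\infty]$ converge, and the limiting cylinder has a null boundary.

Substitution in (8) proves the first part of (7). The same computation for $X_k$ has $\kappa_k$ replaced by $1$, which proves the second part.

**Step 2: many epochs.** Let $N\le n\le N^2$, and let $\mathcal U$ be the union of the $X_k$ over $n$ consecutive epochs. If the first such event occurs at a step $k$ after the first epoch, then $F_k$ occurs. So (7) gives $\mathrm P(\mathcal U)\le n(q+o(\Gamma))+O(\Gamma)$.

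The events $F_k$ and $F_{k-m}$ are disjoint for $1\le m\le R$, while $m>R$ implies $mB>N^{1/3}$. Bonferroni's inequality and Lemma 5 give
$$\mathrm P(\mathcal U)\ge n(q+o(\Gamma))-O\big(n^2Ke^{-cN^{1/3}}\Gamma\big).$$
Hence $\mathrm P(\mathcal U)=n(q+o(\Gamma))$.

The number of events $X_k$ that occur in these epochs has mean at least $cn\Gamma$. Its second moment is $O(n\Gamma)$ by (7) and Lemma 5. The Cauchy–Schwarz inequality gives $\mathrm P(\mathcal U)\ge cn\Gamma$. It follows that $q\ge c\Gamma$, and therefore
$$\mathrm P(\mathcal U)=(1+o(1))\,nq. \tag{10}$$

**Step 3: the exit time.** Divide time into blocks of $n=N^2$ epochs, and let $u_j$ be the probability of no exit in the first $j$ blocks. Lemma 2(b) with $a=0$ and Chernoff's bound give
$$\mathrm P\big(\|\theta_k-Q^k\theta_0\|\ge r-\|\theta_0\|\big)\lesssim e^{-cN}.$$
A union bound yields $u_1\to1$.

At the start of any block, form a copy of $\tilde\theta$ from the actual future permutations and an independent past. This copy is independent of the actual past. After $N$ epochs it differs from $\theta$ by $O(e^{-cN})=o(\varepsilon)$.

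Apply (10) with $r'=r\pm O(e^{-cN})$. Starting the copy after block $j$ and discarding $N$ epochs gives the lower bound below. Starting it after block $j-1$ gives the upper bound. Uniformly in $j\ge1$,
$$(1-o(1))\,nq\,u_j\le u_j-u_{j+1}\le(1+o(1))\,nq\,u_{j-1}.$$
Fix $\delta\in(0,1)$. Since $nq\to0$ and $u_1\to1$, induction shows that $u_j\ge(1-\delta)u_{j-1}$ for all $j$, once $N$ is large. As $\delta$ is arbitrary,
$$u_{j+1}/u_j=1-(1+o(1))\,nq\qquad\text{uniformly in }j\ge1.$$
Thus $\mathrm P(q\nu/T>t)\to e^{-t}$, and $\mathbb E[\nu]=nT\big(\sum_ju_j+O(1)\big)=(1+o(1))T/q$. $\square$

## 5 FURTHER INVESTIGATION ON COVARIANCE MATRIX

The closed form holds for general commuting covariances.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $B$ and $T$ fixed, and $C\to C_\infty$ with $C_\infty H=HC_\infty$. Suppose $i=1$ is the unique maximizer of $\gamma_i\psi(\lambda_iT)/\lambda_i$. Then, for every sufficiently small $r$ and all sufficiently large $N$, formula (5) holds with*
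$$V_\pm=(1+O(r))\frac{r^2\lambda_1}{\gamma_1\psi(\lambda_1T)}.$$

The function $\psi(\beta)=\int_0^1(1-e^{-\beta s})\,ds$ is strictly increasing and strictly concave, with $\psi(0)=0$. So $\psi(\beta)/\beta$ is strictly decreasing, and Theorem 2 is the special case $\gamma_i=\lambda_i$ or $\gamma_i=1$.

*Proof for Theorem 3.* We evaluate (4). Errors that vanish as $N\to\infty$ at fixed $r$ are absorbed into $O(r)$.

**Interpolation in time.** For a function $F$ holomorphic near $0\in\mathbb C^d$, put
$$\mathcal L_{p,p'}F:=F(0)+\frac1K\sum_{s\ge0}\big[F(Q^sp)-F(Q^sp')\big].$$
The second term is $O(\operatorname{Lip}(F)(\|p\|+\|p'\|))$. If $p'=Q^kp$ with $1\le k\le K$, the sum telescopes, and $\mathcal L_{p,p'}F$ is the average of $F$ over the weights $M^k_0p$.

Consider the equations
$$\mathcal L_{p,p'}\Big[z\mapsto\frac{e^{z\cdot\xi_l+g_l}}{\langle e^{z\cdot\xi_{l'}+g_{l'}}\rangle}\Big]-1=0\qquad(l=1,\dots,N)$$
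for $g$ in the mean-zero subspace of $\mathbb C^N$ with the maximum norm. The left side takes values in that subspace. It is holomorphic and uniformly bounded on a ball around $(p,p',g)=0$ whose radius is independent of $N$. At the origin it vanishes, and its derivative in $g$ is the identity.

Cauchy's estimates and the implicit function theorem give a bounded holomorphic solution $g(p,p')$ on a ball of fixed radius. It is real for real arguments. Put
$$G(p,p')=\mathcal L_{p,p'}\big[z\mapsto\log\langle e^{z\cdot\xi_l+g_l}\rangle\big].$$
Since $\langle\xi_l\rangle=0$ and $\langle g_l\rangle=0$, we have $G=O(\|p\|^2+\|p'\|^2)$. For $p'=Q^kp$ the equations are the column constraints of the Sinkhorn plan, so $G(p,Q^kp)=\mathcal E(M^k_0p)$. Therefore
$$\Lambda(t,p):=T\,G(p,Q^{t/\eta}p)+T\sum_{j\ge0}G\big(Q^{t/\eta+jK}p,\ Q^{t/\eta+(j+1)K}p\big)$$
satisfies $\Lambda(k\eta,p)=\Lambda_k(p)$. It is holomorphic and uniformly bounded on a fixed neighborhood of $[0,T]\times\{0\}$.

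**The quasi-potential.** We have $\mathcal E''(0)[h]=\langle h_i^\top Ch_i\rangle-\langle h_i\rangle^\top C\langle h_i\rangle$. Summing over epochs and passing to the limit in the Riemann sums gives $\nabla_p^2\Lambda(t,0)\to\operatorname{diag}(v_i(t))$. By Vitali's theorem, the derivatives in $t$ converge as well. The limit is positive definite by (2) and (3).

Let $V(t,\cdot)$ be the local Legendre transform of $\Lambda(t,\cdot)$. The inverse function theorem gives
$$r^{-2}V(t,r\hat y)=\sum_i\frac{\hat y_i^2}{2v_i(t)}+O(r)\qquad\text{in }C^3([0,T]\times\mathbb S^{d-1}). \tag{11}$$
In particular, Assumption 4 holds.

Put $z=e^{-\lambda_it}$ and $z_i=(1+e^{-\lambda_iT})/2$. The bracket in the definition of $v_i$ equals $(z-z_i)^2/z_i+1-z_i$. Hence $\max v_i=\gamma_i\psi(\lambda_iT)/(2\lambda_i)$. For $i=1$ the maximum is attained only at $t_*\in(0,T)$, and
$$v_*:=v_1(t_*)=\frac{\gamma_1\psi(\beta)}{2\lambda_1},\qquad v_1''(t_*)=-\frac{\gamma_1(1+e^{-\beta})}T. \tag{12}$$
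The main term of (11) thus has exactly two global minima, $(t_*,\pm e_1)$, and both are nondegenerate. For small $r$, the left side has one nondegenerate minimum within $O(r)$ of each. Restricting $t$ to the grid changes the minimal values of $V$ by $O(\eta^2)=o(\varepsilon)$. This proves the formula for $V_\pm$.

**The amplitude.** Within $O(r)$ of $(t_*,\pm e_1)$,
$$p=\pm(r/v_*)e_1+O(r^2),\qquad\Delta_k=1+O(r),\qquad\Sigma_k=\operatorname{diag}(v_i(t_*))+O(r).$$
Expanding the row and column constraints by Lemma 1(a) gives $A(a)_{il}=1+(a_i-\langle a_{i'}\rangle)\cdot\xi_l+O(|a|^2)$. Consequently
$$\mathbb EY_1=\frac{Br}{v_*}\Big[\gamma_1\Big(1-\frac{1-e^{-\lambda_1t_*}}\beta\Big)-\lambda_1v_*\Big]+O(r^2)=\frac{B\gamma_1r}{2v_*}+O(r^2).$$

The last $R$ batches lie in one epoch, and their row laws differ by $o(1)$ in total variation. The increments of $Y$ are bounded and have means at least $cr$. By Hoeffding's inequality, the time at which $Y$ attains its minimum is tight. Since $R\to\infty$, we may compute $\kappa_k$, up to $o(1)$, from $\underline Y=\min_{m\ge1}Y_m$ for a walk with identically distributed increments.

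For that walk, $\underline Y=Y_1+\min(0,\underline Y')$, where $\underline Y'$ has the law of $\underline Y$. Taking expectations gives $\mathbb E\underline Y_+=\mathbb EY_1$. Since $\underline Y_+\le|Y_1|=O(1)$,
$$\frac{\kappa_k}{\|p\|}=(1+O(r))\frac{B\gamma_1r}{2v_*}.$$

**Laplace's method.** The mesh $\eta=B\varepsilon$ is $o(\sqrt\varepsilon)$, so $\sum_k$ may be replaced by $\eta^{-1}\int dt$. By (11), up to factors $1+O(r)$, the time integral and the surface integral near each minimum contribute
$$\sqrt{\frac{4\pi\varepsilon v_*^2}{r^2|v_1''(t_*)|}}\qquad\text{and}\qquad\prod_{i\ge2}\sqrt{\frac{2\pi\varepsilon}{1/v_i(t_*)-1/v_*}} .$$
Multiplying all factors and using $\varepsilon B=\eta$, we obtain
$$q=\frac{(1+O(r))\,\gamma_1}{\sqrt{2v_*|v_1''(t_*)|}}\prod_{i\ge2}\Big(1-\frac{v_i(t_*)}{v_*}\Big)^{-1/2}\big(e^{-V_+/\varepsilon}+e^{-V_-/\varepsilon}\big).$$
Now (12) and Theorem 1 give (5). $\square$

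## 6 CHECK AGAINST AN EXACT FORMULA

The following boundary case lies outside our assumptions and serves only as a check. Take $d=B=T=1$ and $H=0$, with equally many $\xi_l=+1$ and $\xi_l=-1$. For $r<\frac12$ and integer $rN$, the reflection principle shows that one epoch reaches level $r$ with probability
$$\binom N{N/2+rN}\Big/\binom N{N/2}.$$
By Stirling's formula, its prefactor is $(1-4r^2)^{-1/2}$.

The optimal plan has entries $1\pm2r$, so $\Delta=(1-4r^2)^{-1/2}$. Also $\Sigma=(1-4r^2)/4$ and $\partial_t^2V=16r^2/(1-4r^2)$, and the lattice counterpart of $\kappa/\|p\|$ is $2r$. These three factors cancel in Laplace's method. The determinant therefore accounts for exactly the known prefactor.

## 7 RELATED WORKS

**Exit of SGD**: Hu et al. (2019) applied quasi-potentials to the diffusion model of SGD. Azizian et al. (2025) obtained matching exponential bounds for discrete SGD with independent noise. Prefactors for non-reversible diffusions were derived by Bouchet & Reygner (2016), and proved for non-characteristic boundaries by Le Peutrec et al. (2025).

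**Reshuffling**: Kühn & Rosenow (2023) showed that its anti-correlated noise lowers the weight variance in flat directions. This is the mechanism behind Theorem 2. Perko (2025) models the noise with Brownian bridges. Li (2026) studies reshuffled exits, including the reachable range of a scalar quadratic model.

**Methods**: The determinant approximation for permanents of doubly stochastic matrices is due to McCullagh (2014). The combination of Wick's formula with the arithmetic–geometric mean inequality appears in Han & Niles-Weed (2024). Appendix A proves the versions we need. Tilting followed by a local limit theorem goes back to Bahadur & Ranga Rao (1960), and the Fourier argument follows Stone (1965). Step 2 adapts the double sum method of Pickands (1969), and $\kappa_k$ is an overshoot constant of the kind treated by Siegmund (1985).

## 8 CONCLUSION

We obtained the sharp mean exit time and the limit law of reshuffled SGD at a quadratic minimum, without a Gaussian or continuous-time approximation. For small balls and $C=H$, sharpness enters the exponent through $\lambda_{\max}\eta N/B$. The proof uses the linearity of the recursion, so it does not give the prefactor for non-quadratic losses or state-dependent noise.

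## A ESTIMATES FOR PERMANENTS

**Lemma 6.** *(a) Let $A$ be a complex $N\times N$ matrix, and let $s_0\ge s_1\ge\cdots$ be the singular values of $A/N$. If $\bar s\ge s_0$ and $\bar s>s_1$, then*
$$|\operatorname{per}A|/N!\le\bar s^N\prod_{\alpha\ge1}(1-s_\alpha/\bar s)^{-1}.$$

*(b) Let $A$ be real, with entries in $[c,1/c]$, $\langle A_{il}\rangle=1$ and $\|A\|_1\lesssim N$. Suppose its row averages $1+\rho_i$ and column averages $1+\rho'_l$ satisfy $\|\rho\|+\|\rho'\|\to0$. Then $\operatorname{per}A/N!=\Delta(A)+o(1)$.*

*Proof.* (a) Write $A_{il}=\sum_\alpha s_\alpha u_{i\alpha}v_{l\alpha}$, where each of $u$ and $v$ has orthogonal columns of squared norm $N$. For independent standard complex Gaussians $\zeta_\alpha$, put
$$x_i=\sum_\alpha\sqrt{s_\alpha}\,u_{i\alpha}\zeta_\alpha,\qquad x'_l=\sum_\alpha\sqrt{s_\alpha}\,v_{l\alpha}\bar\zeta_\alpha,\qquad U=\sum_\alpha s_\alpha|\zeta_\alpha|^2 .$$
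Wick's formula gives $\operatorname{per}A=\mathbb E\prod_ix_i\prod_lx'_l$. Since $\|x\|^2=\|x'\|^2=NU$, the arithmetic–geometric mean inequality bounds the modulus of the product by $U^N$. The $|\zeta_\alpha|^2$ are standard exponential variables, so
$$\mathbb EU^N/N!=\sum_{m_0+m_1+\dots=N}\ \prod_\alpha s_\alpha^{m_\alpha}\le\bar s^N\prod_{\alpha\ge1}(1-s_\alpha/\bar s)^{-1}. \tag{13}$$

(b) The matrix $E=[A-(\mathbf 1+\rho)(\mathbf 1+\rho')^\top]/N$ has zero row and column sums and bounded trace norm. If $\Pi$ projects onto $\mathbf 1^\perp$, then $NE=\Pi(A-cJ)\Pi-\rho\rho'^\top$. Schur's test for the nonnegative matrix $A-cJ$ gives $\|E\|\le1-c+o(1)$.

On matrices with such a norm bound and bounded Frobenius norm, $\det(I-E^\top E)^{-1/2}$ is Lipschitz in the Frobenius norm. As $E-(A-J)/N\to0$ in that norm, it suffices to prove the claim with this determinant in place of $\Delta(A)$.

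Define $s_\alpha,x,x',U$ as in (a) from a real singular value decomposition of $NE$. Use one more Gaussian $\zeta$ for the rank-one part of $A$:
$$\operatorname{per}A=\mathbb E\prod_i\big((1+\rho_i)\zeta+x_i\big)\prod_l\big((1+\rho_l')\bar\zeta+x'_l\big).$$
Rotate all $\zeta_\alpha$ by the phase of $\zeta$, and absorb $|\zeta|^{2N}/N!$ into the law of $|\zeta|^2$. This gives $\operatorname{per}A/N!=\mathbb E\Psi$, where
$$\Psi=\prod_i\big(1+\rho_i+x_i/\sqrt\chi\big)\prod_l\big(1+\rho'_l+x'_l/\sqrt\chi\big)$$
and $\chi\sim\mathrm{Gamma}(N+1)$ is independent of the $\zeta_\alpha$.

Here $U$ is tight and $\chi/N\to1$ in probability. The entries of $NE$ are bounded, so
$$\mathbb E|x_i|^2\le\Big(\sum_\alpha s_\alpha^2u_{i\alpha}^2\Big)^{1/2}\Big(\sum_\alpha u_{i\alpha}^2\Big)^{1/2}\lesssim\sqrt N .$$
Thus $\max_i|x_i|/\sqrt\chi\to0$ in probability, and likewise for $x'$. The entries of $\rho,\rho',x,x'$ each sum to zero. Expanding the logarithms to second order shows that $\Psi-\Psi_0\to0$ in probability, where
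$$\Psi_0=\exp\Big(-\sum_\alpha s_\alpha\operatorname{Re}\zeta_\alpha^2\Big),\qquad\mathbb E\Psi_0=\prod_\alpha(1-s_\alpha^2)^{-1/2}=\det(I-E^\top E)^{-1/2}.$$

It remains to check uniform integrability. Fix a small $\delta>0$. The same Gaussian integral shows that $\Psi_0$ is bounded in $L^{1+\delta}$. Put $\Phi_\delta=(1+(1+\delta)U/\chi)^N$. The zero sums and the arithmetic–geometric mean inequality give $|\Psi|\le2\Phi_\delta$ for large $N$. Undoing the change of measure and using (13),
$$\mathbb E\Phi_{2\delta}\le\prod_\alpha\big(1-(1+2\delta)s_\alpha\big)^{-1}\lesssim1.$$
On $\{NU/\chi\le t\}$ we have $\Phi_\delta\le e^{2t}$. On its complement, $\Phi_\delta\le e^{-\delta\min(t,N)/3}\Phi_{2\delta}$. Hence $\Psi$ is uniformly integrable. $\square$

## B PROOFS FOR LEMMAS 1, 2 AND 3

*Proof of Lemma 1.* (a) Normalize $\langle e^{g_l}\rangle=1$. The row constraints give $|f_i|\le b|a|$, and the column constraints then give $|g_l|\le2b|a|$.

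Since $(a_i\cdot\xi_l)^m=a_i^{\otimes m}\cdot\xi_l^{\otimes m}$, this matrix has trace norm at most $N(b|a|)^m$. Hence, also for complex weights,
$$\|(e^{a_i\cdot\xi_l})-J\|_1\le N(e^{b|a|}-1). \tag{14}$$
The matrix $(e^{f_i+g_l})-J$ has rank at most two and entries $O(|a|)$. Together these prove (a).

(b) The linearized constraints read
$$f'+Ag'/N=-\phi,\qquad g'+A^\top f'/N=-\phi',$$
where $\phi$ and $\phi'$ are the row and column averages of $(A_{il}h_i\cdot\xi_l)$. Their entries are bounded by $b|h|$. Since $A_{il}\ge c$, both $A/N$ and its transpose contract oscillations by a factor $1-c$. So the solution is unique up to the trivial shift, and is $O(|h|)$ when $\langle g'_l\rangle=0$.

The implicit function theorem gives smoothness, with $A'_{il}=A_{il}w_{il}$. Differentiating the maximum gives the formulas for $\mathcal E'$ and $\mathcal E''$. The zero sums say that $(f',g')$ minimizes $\langle A_{il}(h_i\cdot\xi_l+f'_i+g'_l)^2\rangle$. Comparing with $f'=g'=0$ gives the upper bound in (3). Replacing $A$ by $cJ$ and minimizing gives the lower bound, because $C\succeq I/b$. $\square$

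*Proof of Lemma 2.* (a) The identity follows from $\sum_ia_i\cdot\xi_{\sigma(i)}=N\mathcal E(a)+\sum_i\log A_{i\sigma(i)}$. The asymptotics are Lemma 6(b).

The nonzero singular values of $A/N$ are $1$ and those of $(A-J)/N$. The latter are at most $1-c$ and have sum $O(|a|)$. This gives the upper bound for $\Delta$, and Lemma 6(a) gives the one for the permanent. Clearly $\Delta\ge1$. Finally, a doubly stochastic matrix has permanent at least $N!/N^N$ (Egorychev, 1981; Falikman, 1981), so $\operatorname{per}A\ge N!$.

(b) By (a),
$$\mathbb E^ae^{W(h)}=e^{N(\mathcal E(a+h)-\mathcal E(a)-\mathcal E'(a)[h])}\,\frac{\operatorname{per}A(a+h)}{\operatorname{per}A(a)} .$$
Apply (3) and the bounds in (a).

(c) Let $\Omega_{il}=e^{\mathrm ih_i\cdot\xi_l}$, and let $\circ$ denote the entrywise product. The modulus in question is at most $|\operatorname{per}(A\circ\Omega)|/N!$. Let $s_\alpha$ and $t_\alpha$ be the decreasing singular values of $(A\circ\Omega)/N$ and $\Omega/N$. For all $z,z'\in\mathbb C^N$,
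$$N\big\langle A_{il}|z_i-\Omega_{il}z'_l|^2\big\rangle\ge cN\big\langle|z_i-\Omega_{il}z'_l|^2\big\rangle .$$
These Hermitian forms have eigenvalues $1\pm s_\alpha$ and $c(1\pm t_\alpha)$. The min–max principle gives $1-s_\alpha\ge c(1-t_\alpha)$.

Since $\sum t_\alpha^2=1$, we have $t_1\le2^{-1/2}$. Since $4b|h|\le1$,
$$t_0^4\le\sum_\alpha t_\alpha^4=\big\langle\cos\big((h_i-h_{i'})\cdot(\xi_l-\xi_{l'})\big)\big\rangle\le1-c\operatorname{Var}(h).$$
Thus $s_1\le1-c$ and $s_0\le1-c\operatorname{Var}(h)$. Also $\sum s_\alpha\lesssim1$ by (14). Apply Lemma 6(a) with $\bar s=1-c'\operatorname{Var}(h)$ for a sufficiently small constant $c'$.

(d) We have $W(h)=\sum_iw_{i\sigma(i)}$. By Lemma 1(b), the matrix $(A_{il}e^{w_{il}/\sqrt N})$ has row and column averages $1+O(1/N)$. Its overall average is $1+\mathcal E''(a)[h]/(2N)+O(N^{-3/2})$. Its trace norm is $O(N)$ by (14).

Delete the $n=|\mathcal I|$ rows in $\mathcal I$ and any $n$ columns, and call the result $\hat A$. Its row and column averages are $1+O((n+1)/N)$, so their squared deviations sum to $o(1)$. Its overall average is $1+\mathcal E''(a)[h]/(2N)+o(1/N)$.

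After division by this average, Lemma 6(b) applies. The centered and normalized matrix, padded with zeros, differs from $(A-J)/N$ by $o(1)$ in Frobenius norm. Hence, uniformly in the deleted columns,
$$\operatorname{per}\hat A/(N-n)!=e^{\mathcal E''(a)[h]/2}\Delta(A)+o(1). \tag{15}$$
Take $h=0$ and note that $N!/(N-n)!\sim N^n$. Each injective assignment $(l_i)_{i\in\mathcal I}$ then has probability $(1+o(1))\prod_i(A_{il_i}/N)$, which proves the first claim. Dividing (15) by its value at $h=0$ proves the second, since the deleted rows contribute $O(n/\sqrt N)=o(1)$ to $W(h)/\sqrt N$. $\square$

*Proof of Lemma 3.* By (2) and (3), $\Lambda_k$ is $C^2$ and vanishes with its gradient at $0$. Its Hessian is bounded above everywhere, and bounded below by $cI$ on bounded sets. Together with convexity, this proves (a).

(b) For $y=\nabla\Lambda_k(p)$,
$$V_k(y)=p\cdot\nabla\Lambda_k(p)-\Lambda_k(p)=T\sum_j\int_0^1\alpha\,\mathcal E''(\alpha M^k_jp)[M^k_jp]\,d\alpha .$$
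If $j\le-1$ and $|M^k_jp|\ge1$, the range $\alpha\le1/|M^k_jp|$ contributes at least $c$, by (2) and (3). There are at least $c\log\|p\|-1$ such $j$. Hence $V_k(y)\le\bar v$ forces $p=O(1)$.

Now let $y$ be any point with $V_k(y)\le\bar v$. The convex set $\{V_k<\infty\}$ contains a neighborhood of $0$. So for $0<\alpha<1$, the point $\alpha y$ is interior, and equals $\nabla\Lambda_k(p_\alpha)$ for some $p_\alpha$. These vectors are bounded, and a limit point as $\alpha\uparrow1$ gives $p$. It is unique by strict convexity.

By the inverse function theorem, $\{V_k<\infty\}$ is open and $V_k$ has the stated derivatives there. By lower semicontinuity, $V_k$ tends to infinity at the boundary of this set. The gradient bound on $\{V_k\le\bar v+1\}$ then shows that this sublevel set contains a ball of radius $c$ around $y$.

(c) If $V_k(\theta)>v$, choose $\alpha\in(0,1)$ with $V_k(\alpha\theta)=v$, and let $p=p_k(\alpha\theta)$. Then $p\cdot\theta-\Lambda_k(p)\ge v$. Since $p$ and $\tilde\theta_k$ are bounded, we may replace $p$ by one of $O(\varepsilon^{-d})$ net points at a loss of $O(\varepsilon)$. Lemma 2(a) gives $\mathbb Ee^{p\cdot\tilde\theta_k/\varepsilon}\lesssim e^{\Lambda_k(p)/\varepsilon}$. Markov's inequality and a union bound finish the proof. $\square$

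## C PROOFS FOR LEMMAS 4 AND 5

*Proof of Lemma 4.* Fix $t>0$. By (2), there is a fixed $j\le-2$ with $|M^k_j\omega|\le1/(4b)$ for all $\|\omega\|\le t$. The epochs are independent, and the conditioning involves only epochs $0$ and $-1$. So Lemma 2(c) and (2) bound the characteristic function $\varphi$ of $\tilde\theta_k/\varepsilon$, with or without conditioning:
$$|\varphi(\omega)|\lesssim e^{-c_t\|\omega\|^2/\varepsilon}\qquad(\|\omega\|\le t). \tag{16}$$
Esseen's concentration inequality bounds the mass of a unit ball by a constant times $\int_{\|\omega\|\le1}|\varphi|$. This proves (a).

For (b), pass to a subsequence along which $\Sigma_k(y)\to\Sigma$. We have $\omega\cdot Z=\sum_jW_j(M^k_j\omega)$, where $W_j$ is the variable $W$ of epoch $j$. The moment generating function of $\sqrt\varepsilon Z$ is a product over epochs, and Lemma 2(d) evaluates each factor.

By Lemma 2(b), the factors with $j\le-2$ are at most $\exp O(e^{-c|j|})$. They have a matching lower bound, because the product of their values at $\omega$ and $-\omega$ is at least one. The product therefore converges to $e^{\omega^\top\Sigma\omega/2}$ for every $\omega$, and $\sqrt\varepsilon Z$ converges in law to $N(0,\Sigma)$.

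Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence, justified by (16), give
$$\varepsilon^{-d/2}\int f\,d\mu\to(2\pi)^{-d/2}(\det\Sigma)^{-1/2}\int f(z)\,dz .$$
Apply this to $f_0(z)e^{\mathrm i\omega\cdot z}$ for all $\omega$, where $f_0$ is one strictly positive function of this kind. By Lévy's continuity theorem, the finite measures $\varepsilon^{-d/2}f_0\,\mu$ converge weakly. This gives the asserted vague convergence. $\square$

*Proof of Lemma 5.* By Lemma 3(c) and (6), we may restrict each $X_k$ to $\{V_k(\tilde\theta_k)\le V_{\min}+1\}$ at a total cost of $O(e^{-cN}\Gamma)$.

Partition $\mathbb R^d$ into cubes of side $\varepsilon$. From each cube that meets $\{\|y\|\ge r',\ V_k(y)\le V_{\min}+1\}$, choose one point of the intersection. Call the set of these points $\mathcal N_k$. Each is within $O(\varepsilon)$ of a ball of radius $\varepsilon$ outside $D$, and these balls have bounded overlap. By Lemma 3(b), and then Lemma 3(a) in polar coordinates,
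$$\sum_{k=1}^K\sum_{y\in\mathcal N_k}\varepsilon^{d/2}e^{-V_k(y)/\varepsilon}\lesssim\varepsilon^{-d/2}\sum_{k=1}^K\int_{D^c}e^{-V_k(y)/\varepsilon}\,dy\lesssim\Gamma. \tag{17}$$

Put $k'=k-m$ and $\bar m=\min(mB,N)$. Take $y\in\mathcal N_k$ and $y'\in\mathcal N_{k'}$, with $p=p_k(y)$ and $p'=p_{k'}(y')$. Note that $\|p\|\ge c$. Let $a=(M^k_jp)_j$ and $a'=(M^{k'}_jp')_j$. For the seminorm $[u]^2:=N\sum_j\operatorname{Var}(u^j)$, we claim that
$$[a-a']^2\ge c\,\bar m. \tag{18}$$

Write $a-a'=u'+u''$. Here $u'=(M^{k'}_j\omega)_j$ with $\omega=Q^mp-p'$, and $u''$ is the restriction of $a$ to the steps in $(k',k]$. On the epoch before the one containing $k'$, the weights $a-a'$ equal $u'$. So (2) gives $[u']^2\lesssim N\|\omega\|^2\lesssim[a-a']^2$, and hence $[u'']\lesssim[a-a']$.

One of the epochs $0$ and $-1$ contains exactly $m'\ge\min(m,K)/2$ steps of $(k',k]$. Its contribution to $[u'']^2$ is
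$$\frac BK\sum_{s<s'}\|u''_s-u''_{s'}\|^2,$$
where the sum runs over pairs of its steps. If $m'\le K/2$, the pairs with exactly one step in $(k',k]$ contribute at least $cBm'$, by (1). If $m'>K/2$, then $m'\ge2$, and the pairs with both steps in $(k',k]$ contribute at least $cBK$, again by (1). This proves (18).

Now tilt by $\bar a=(a+a')/2$. By (3) and (18),
$$N\sum_j\mathcal E(\bar a^j)\le\frac{\Lambda_k(p)+\Lambda_{k'}(p')}{2\varepsilon}-c\,\bar m .$$
Consider the event that $\tilde\theta_k$ and $\tilde\theta_{k'}$ lie in the cubes of $y$ and $y'$. On it, the tilting exponent is $(p\cdot y+p'\cdot y')/(2\varepsilon)+O(1)$. Since $\sum_j|\bar a^j|=O(1)$, Lemmas 2(a) and 4(a) bound its probability by a constant times
$$\varepsilon^{d/2}e^{-c\bar m}e^{-(V_k(y)+V_{k'}(y'))/(2\varepsilon)}\le\varepsilon^{d/2}e^{-c\bar m}\big(e^{-V_k(y)/\varepsilon}+e^{-V_{k'}(y')/\varepsilon}\big).$$
Finally, $\|\tilde\theta_k-\tilde\theta_{k'}\|\lesssim\varepsilon\bar m$, so each cube can be paired with only $O(\bar m^d)$ others. Sum over the pairs and over $k$, use (17), and absorb $\bar m^d$ into the exponential. $\square$
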